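\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Linear over-parametrization is not enough for benign overfitting of deep neural networks}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
Kohler and Krzy\.zak showed that on a suitable discrete design no regression estimate with a very small training error generalizes well. For continuous designs this is false, and the question becomes how large a network must be in order to both interpolate and generalize. We answer it for logistic networks of fixed depth with $\alpha n$ weights, $\alpha\ge2$, whose weight matrices have spectral norm at most $\Lambda$. If the design satisfies a logarithmic Sobolev inequality, every such network which fits $n$ observations below the noise level has $L_2$ error at least $(\Lambda\alpha)^{-c\alpha}$. This holds in every dimension and for every training algorithm. In particular, networks of linear size with bounded norms never overfit benignly. For high-dimensional normal designs, large $\alpha$ and $\Lambda\ge\alpha^2$, interpolating networks with three hidden layers attain the bound up to the value of $c$. With one hidden layer and fixed $\Lambda$ the best error is of order $1/\alpha$, up to a power of $\log\alpha$.

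\section{Introduction}
\label{se1}

Neural networks with more weights than observations are often trained until they reproduce noisy data, and they may still predict well. This effect is called benign overfitting. We study it in regression with random design. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with values in $\R^d\times[-1,1]$. Denote the regression function by $m(x)=\EXP\{Y|X=x\}$ and the noise level by $s^2=\EXP|Y-m(X)|^2$. The training error and the $L_2$ error of a function $f$ are
\[
F_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2
\quad\mbox{and}\quad
\int|f(x)-m(x)|^2\,\PROB_X(dx).
\]
We ask how small the $L_2$ error of a network can be when its training error lies clearly below $s^2$. The dimension $d$ may depend on $n$.

Kohler and Krzy\.zak (2019) proved that gradient descent nearly minimizes the training error of a deep logistic network of polynomial size. They also proved that, for a design with $n$ atoms, the $L_2$ error of any estimate with this property stays away from zero. Their lower bound does not depend on how the estimate is computed, but it needs the atoms. For designs with a density there are interpolating estimates with optimal rates (Belkin, Rakhlin and Tsybakov (2019)). There are also consistent interpolating networks whose width is linear in $n$ and whose weights are unrestricted (M\"ucke and Steinwart (2019)). In fixed dimension, inconsistency is known for kernel interpolation (Rakhlin and Zhai (2019)) and for overfitting functions of comparable Sobolev norm, and it can be avoided by modifying the activation function (Haas et al.\ (2023)). Peng and Yang (2026) bound the adversarial risk of arbitrary interpolating estimates from below.

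These results do not say how many weights benign overfitting requires. For models which are \textit{linear} in their $W$ parameters the answer is known: every interpolating function has an $L_2$ error at least of order $n/W$. See Muthukumar et al.\ (2020) and Ghosh and Belkin (2023), and Holzm\"uller (2021) for the minimum norm interpolant. Hence in linear models the ratio $W/n$ has to tend to infinity. The proofs use linear algebra and do not apply once the inner weights of a network can move freely. For nonlinear models, Bubeck and Sellke (2021) showed that fitting below the noise level with few weights forces a large Lipschitz constant; see Shmalo (2026) for recent work with unbounded weights. Their theorem gives no lower bound on the $L_2$ error. We know of no earlier result which excludes benign overfitting, for all training algorithms, for networks with $W=O(n)$ weights in high dimension.

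In this paper we prove such a result and determine the trade-off behind it. Consider networks with at most $\alpha n$ weights and with spectral norms at most $\Lambda$. For a normal design with $\sqrt n\ll d\ll n$, pure noise and large $\alpha$, the smallest $L_2$ error of an interpolating network is as follows.
\begin{center}
\begin{tabular}{ll}
one hidden layer, $\Lambda$ fixed & between $c/(\alpha\log^3\alpha)$ and $C/\alpha$\\
two hidden layers, $\Lambda\ge\alpha^2$ & between $\Lambda^{-C\alpha}$ and $e^{-c\alpha}$\\
three hidden layers, $\Lambda\ge\alpha^2$ & between $\Lambda^{-C\alpha}$ and $\Lambda^{-c\alpha}$
\end{tabular}
\end{center}
The lower bound in the last line holds for every fixed depth, every dimension, every regression function and a large class of designs. So at bounded norms, superlinear over-parametrization is necessary for benign overfitting. Moreover, training the inner weights of a shallow network gains almost nothing over a linear model, whereas a second hidden layer makes the error exponentially small in $\alpha$.

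The main difficulty is a logarithm. Since $\|X\|$ is of order $\sqrt d$, the usual discretization of the weights (cf.\ Long and Sedghi (2020) and Bubeck and Sellke (2021)) costs of the order of $\log d$ bits per weight. It therefore yields only lower bounds like $d^{-C\alpha}$, which tend to zero. We show that, once the biases are readjusted, a number of bits per weight suffices which depends neither on the dimension nor on the widths. The upper bounds must avoid a logarithm as well. They rest on exact interpolation with $O(n)$ weights and bounded spectral norms. The construction of Baum (1988) does not give such a norm bound, and those based on the tangent kernel (Bubeck et al.\ (2020), Montanari and Zhong (2022)) lose logarithmic factors in the size.

Two further ideas come from the theory of data structures. The counting step of our lower bound is analogous to the space bound for approximate membership tests of Carter et al.\ (1978). Our network with three hidden layers imitates the filter of Dietzfelbinger and Pagh (2008), which stores a fingerprint of each data point.

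We use the following notation. For vectors, $\|x\|$ and $\|x\|_\infty$ are the Euclidean and the maximum norm. For matrices, $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, the Frobenius and the nuclear norm. For $q\in\{1,2\}$ we set
\[
\|U\|_{\psi_q}=\inf\{t>0:\EXP\exp(|U/t|^q)\le2\},
\]
and $\Ent(U)=\EXP\{U\log U\}-\EXP U\cdot\log\EXP U$ for $U\ge0$. Inside expectations and these norms, a function $g$ on $\R^d$ stands for $g(X)$. A $t$-net of a set is a subset which has distance at most $t$ from each point of the set. The positive constants $c$ and $C$ may change from line to line.

Section \ref{se2} introduces the networks, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{Over-parametrized networks with bounded weight matrices}
\label{se2}

Let $\sigma(u)=1/(1+e^{-u})$ be the logistic squasher, applied to vectors componentwise. An \textit{architecture} with $L$ hidden layers consists of widths $k_0=d$, $k_1,\dots,k_L$, $k_{L+1}=1$ and of linear spaces $\M_r$ of $k_r\times k_{r-1}$ matrices. It must not depend on the data. Its networks are the functions
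\begin{equation}
\label{net}
f=A_{L+1}h_L+b_{L+1},\qquad h_r=\sigma(A_rh_{r-1}+b_r)\quad(r=1,\dots,L),\qquad h_0(x)=x,
\end{equation}
with $A_r\in\M_r$ and $b_r\in\R^{k_r}$. Its \textit{number of weights} is
\[
W=\sum_{r=1}^{L+1}(\dim\M_r+k_r).
\]
This covers fully connected layers, convolutional layers and the parallel subnetworks of Kohler and Krzy\.zak (2019).

For $\Lambda\ge2$ let $\F_\Lambda$ be the set of all networks (\ref{net}) with $\|A_r\|\le\Lambda$ for $r=1,\dots,L+1$. The biases $b_r$ are unrestricted. A matrix with independent $N(0,1/k_{r-1})$ entries has spectral norm about $1+\sqrt{k_r/k_{r-1}}$. So a constant $\Lambda$ is the scale of the usual random initialization whenever the ratios $k_r/k_{r-1}$ are bounded.

We assume that the design satisfies the logarithmic Sobolev inequality
\begin{equation}
\label{lsi}
\Ent(g^2)\le2\,\EXP\|\nabla g\|^2
\end{equation}
for all continuously differentiable $g$ with $\EXP g^2<\infty$. In every dimension this holds for the standard normal distribution and for the uniform distribution on $[0,1]^d$. With another constant in place of $2$ it holds for all strongly log-concave densities and for all densities on $[0,1]^d$ which are bounded away from zero and infinity (cf.\ Chapter 5 in Ledoux (2001)). These cases reduce to (\ref{lsi}) by rescaling $X$ and $\Lambda$.

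\section{Main results}
\label{se3}

Our first theorem bounds the $L_2$ error of all overfitting networks simultaneously.

\begin{theorem}
\label{th1}
Assume (\ref{lsi}) and $|Y|\le1$. Let $\alpha>0$, $\Lambda\ge2$ and $0<\kappa\le1$, and consider an architecture with $L$ hidden layers and $W\le\alpha n$ weights. With probability at least $1-3e^{-n\kappa^2/32}$, every $f\in\F_\Lambda$ with
\begin{equation}
\label{fit}
F_n(f)\le s^2-\kappa
\end{equation}
satisfies
\[
\int|f(x)-m(x)|^2\,\PROB_X(dx)\ge
\exp\left(-\frac{c_1}{\kappa}\left(1+\alpha\log\frac{\Lambda(1+\alpha)}{\kappa}\right)\right).
\]
Here $c_1$ depends only on $L$.
\end{theorem}

\begin{corollary}
\label{co1}
In Theorem \ref{th1} keep $L,\alpha,\Lambda,\kappa$ fixed, and let the dimension, the distribution and the architecture depend on $n$. Let $m_n$ be any, possibly randomized, estimate with values in $\F_\Lambda$ which satisfies (\ref{fit}) with probability tending to one. Then
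\[
\liminf_{n\to\infty}\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)>0.
\]
\end{corollary}

\noindent
\textbf{Proof.} The bound of Theorem \ref{th1} does not depend on $n$, and it applies to $m_n$ with probability tending to one. \hfill$\Box$

\medskip\noindent
\textbf{Remark 1.} The proof of Theorem \ref{th1} uses only that $\sigma'$ and $\sigma''$ are bounded and continuous and that $\sigma'(u)$ approaches its limits at $\pm\infty$ at the rate $O(1/|u|)$. So the theorem also holds for $\tanh$, softplus and GELU, with another constant $c_1$. The proof does not cover the ReLU.

\medskip
The next theorem shows that networks of linear size with bounded norms do interpolate, and that Theorem \ref{th1} is sharp.

\begin{theorem}
\label{th2}
There are absolute constants $c_2,c_3>0$ with the following property. Let $c_2\le\alpha\le n$ and $d\ge\sqrt{\alpha n}$, and let $X$ be standard normal. In each of the cases below there is an architecture with $L$ hidden layers and at most $\alpha n$ weights such that, with probability at least $1-e^{-c_3\sqrt n}$, for every $y\in[-1,1]^n$ some $f\in\F_\Lambda$ satisfies $f(X_i)=y_i$ for $i=1,\dots,n$ and
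\[
\int|f(x)|^2\,\PROB_X(dx)\le
\begin{cases}
c_2/\alpha&\mbox{if }L=1,\ \Lambda\ge2,\\
e^{-c_3\alpha}&\mbox{if }L=2,\ \Lambda\ge\alpha^2,\\
\Lambda^{-c_3\alpha}&\mbox{if }L=3,\ \Lambda\ge\alpha^2.
\end{cases}
\]
\end{theorem}

\noindent
\textbf{Remark 2.} For $m=0$ take $y_i=Y_i$. If $s>0$ is fixed, $L=3$ and $\Lambda\ge\alpha^2$, Theorems \ref{th1} and \ref{th2} show that the smallest $L_2$ error $\epsilon$ of an interpolating network obeys
\[
\log\frac1\epsilon\asymp\frac Wn\cdot\log\Lambda .
\]
In particular, the norm bound in Corollary \ref{co1} cannot be dropped. Since $y$ may depend on the data, one can also take the residuals of any pilot network, provided they lie in $[-1,1]$. Adding $f$ to the pilot gives an interpolating network whose $L_2$ error is at most twice that of the pilot plus $2\Lambda^{-c_3\alpha}$. Theorem \ref{th2} is an existence result, and we do not claim that gradient descent finds these networks.

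\medskip
As a consequence we obtain the size required for a polynomial rate of convergence. For $\Lambda=(\log n)^2$ it is of exact order $n\log n/\log\log n$.

\begin{corollary}
\label{co2}
Let $X$ be standard normal with $d\ge n^{2/3}$, and let $Y$ be uniform on $\{-1,1\}$ and independent of $X$. Let $\beta>0$ and $(\log n)^2\le\Lambda=n^{o(1)}$. Denote by $W_n(L)$ the smallest number of weights of an architecture with $L$ hidden layers for which, with probability at least $1/2$, some $f\in\F_\Lambda$ interpolates the data and has $L_2$ error at most $n^{-\beta}$. Then for every $L$ and all sufficiently large $n$
\[
W_n(L)\ge\frac{\beta}{4c_1}\cdot\frac{n\log n}{\log\Lambda}
\quad\mbox{and}\quad
W_n(3)\le\frac{\beta}{c_3}\cdot\frac{n\log n}{\log\Lambda}.
\]
\end{corollary}

\noindent
\textbf{Proof.} For fixed $c>0$, the number $\alpha=c\log n/\log\Lambda$ tends to infinity, and eventually $1+\alpha\le\alpha^2\le(\log n)^2\le\Lambda$. For $c=\beta/(4c_1)$, Theorem \ref{th1} with $\kappa=s^2=1$ gives an error of at least $e^{-c_1}n^{-\beta/2}>n^{-\beta}$. For $c=\beta/c_3$, Theorem \ref{th2} gives an error of at most $n^{-\beta}$. \hfill$\Box$

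\medskip
Our last theorem shows that the exponential decay in $\alpha$ is an effect of depth.

\begin{theorem}
\label{th3}
Fix $\alpha\ge2$, $\Lambda\ge2$ and $0<\kappa\le1$. For each $n$ let $X$ be standard normal with $d=o(n)$, let $|Y|\le1$, and consider an architecture with one hidden layer and at most $\alpha n$ weights. With probability tending to one, every $f\in\F_\Lambda$ with (\ref{fit}) satisfies
\[
\int|f(x)-m(x)|^2\,\PROB_X(dx)\ge\frac{c_4}{\alpha\log^3\alpha},
\]
where $c_4>0$ depends only on $\Lambda$ and $\kappa$.
\end{theorem}

\section{Proofs}
\label{se4}

We use the following standard facts (cf.\ Ledoux (2001) and Vershynin (2018)). Any subset of a ball of radius $R$ in an $N$-dimensional normed space has a $t$-net with at most $(1+2R/t)^N$ elements. Under (\ref{lsi}), every $b$-Lipschitz function $g$ satisfies
\begin{equation}
\label{conc}
\EXP e^{\lambda(g-\EXP g)}\le e^{\lambda^2b^2/2}\quad(\lambda\in\R),
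\qquad
\PROB\{g-\EXP g>t\}\le e^{-t^2/(2b^2)}\quad(t>0),
\end{equation}
and its variance is at most $b^2$. For bounded $U$ we have the entropy inequality
\begin{equation}
\label{ent}
\EXP\{Ug^2\}\le\Ent(g^2)+\EXP g^2\cdot\log\EXP e^U .
\end{equation}
Finally, if a random vector $U$ satisfies $\EXP e^{a^TU}\le e^{\|a\|^2/2}$ for all $a$, if $P$ is an orthogonal projection of rank $l$, and if $G$ is standard normal and independent of $U$, then
\begin{equation}
\label{sq}
\EXP e^{\|PU\|^2/4}=\EXP e^{G^TPU/\sqrt2}\le\EXP e^{\|PG\|^2/4}=2^{l/2}.
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

In this subsection $C$ depends only on $L$. We replace the biases by the mean inputs of the neurons. For a network (\ref{net}) and $r=1,\dots,L+1$ set
\[
\mu_r=A_r\EXP h_{r-1}+b_r,\qquad Z_r=A_r(h_{r-1}-\EXP h_{r-1}).
\]
Then $\EXP Z_r=0$, $h_r=\sigma(\mu_r+Z_r)$ and $f=\mu_{L+1}+Z_{L+1}$. We compare mean inputs by the distance
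\[
\rho(\mu,\bar\mu)=\sup_{t\in\R}\frac{|\sigma'(\mu+t)-\sigma'(\bar\mu+t)|}{1+|t|}.
\]

\begin{lemma}
\label{le1}
Assume (\ref{lsi}). Let $0<\eta\le1$, and let $f,\bar f\in\F_\Lambda$ satisfy $\|A_r-\bar A_r\|\le\eta$ for $r\le L+1$ and $\rho(\mu_{r,j},\bar\mu_{r,j})\le\eta$ for $r\le L$ and all $j$. Then, with $\gamma=4^{-L-1}$,
\[
\|Z_{L+1}-\bar Z_{L+1}\|_{\psi_1}\le\Lambda^C\eta^\gamma .
\]
\end{lemma}

\noindent
\textbf{Proof.} Since $2e^2\le2^4$, Jensen's inequality shows for $\lambda>0$ that
\begin{equation}
\label{psi}
\EXP e^{\pm\lambda U}\le e^2\quad\mbox{implies}\quad\|U\|_{\psi_1}\le4/\lambda .
\end{equation}
Set $K=\Lambda^{L+1}$. We have $0\le\sigma'\le1$ and $|\sigma''|\le1$. So each $Z_r$ is $K$-Lipschitz, and (\ref{conc}) and (\ref{psi}) give $\|Z_{r,j}\|_{\psi_1}\le2K$. The same holds for $\bar Z_r$. Put $\delta_0=0$ and
\[
\delta_r=\max_{l\le r}\max_j\|Z_{l,j}-\bar Z_{l,j}\|_{\psi_1}.
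\]
Fix $r$ and $j$, and write $\Delta=Z_{r,j}-\bar Z_{r,j}$. The lemma follows by induction on $r$ from
\begin{equation}
\label{rec}
\|\Delta\|_{\psi_1}\le\Lambda^C(\eta+\delta_{r-1})^{1/4},
\end{equation}
which we prove in three steps.

In the \textit{first step} we bound the gradient of $\Delta$. Let $D_l$ be the diagonal matrix with diagonal $\sigma'(\mu_l+Z_l)$. For $0\le l<r$ set
\[
v_l=A_{l+1}^TD_{l+1}A_{l+2}^T\cdots D_{r-1}A_r^Te_j,
\]
where $e_j$ is the $j$-th unit vector. Then $\nabla Z_{r,j}=v_0$. Replacing the factors of $v_0$ by those of $\bar v_0$, one at a time from the left, we get
\begin{equation}
\label{grad}
\|\nabla\Delta\|\le rK\eta+K\sum_{l=1}^{r-1}\|(D_l-\bar D_l)v_l\|.
\end{equation}
By the product rule, the Jacobian matrix of $v_l$ is
\[
\nabla v_l=\sum_{t=l+1}^{r-1}A_{l+1}^TD_{l+1}\cdots A_t^T\cdot
\mathrm{diag}\big(\sigma''(\mu_{t,i}+Z_{t,i})\,v_{t,i}\big)_i\cdot\nabla Z_t .
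\]
The diagonal matrix in the middle has Frobenius norm at most $\|v_t\|$. The factors on its left and on its right have spectral norm at most $K$. Hence, at every point of $\R^d$,
\begin{equation}
\label{hs}
\|v_l\|\le K\quad\mbox{and}\quad\|\nabla v_l\|_F\le LK^3 .
\end{equation}

In the \textit{second step} we show that for $\lambda\in\R$ and $G=e^{\lambda\Delta/2}/(\EXP e^{\lambda\Delta})^{1/2}$
\begin{equation}
\label{tilt}
\EXP\{\|\nabla\Delta\|^2G^2\}\le b\,(1+\lambda^2),\quad\mbox{where }b=\Lambda^C(\eta+\delta_{r-1}).
\end{equation}
Fix $1\le l<r$, and let $\zeta_i\in[0,1]$ be the absolute value of the $i$-th diagonal entry of $D_l-\bar D_l$. We have
\[
\zeta_i\le\eta(1+|Z_{l,i}|)+|Z_{l,i}-\bar Z_{l,i}|,
\quad\mbox{hence}\quad
\|\zeta_i\|_{\psi_1}\le t:=4K\eta+\delta_{r-1}.
\]
The maximum of the $\zeta_i$ need not be small. However, (\ref{hs}) prevents $v_l$ from concentrating on the random coordinates where $\zeta_i$ is large. Indeed, set $G_i=Gv_{l,i}$. Then (\ref{ent}) with $U=\zeta_i/t$ and (\ref{lsi}) give
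\[
\EXP\{\zeta_i^2G_i^2\}\le\EXP\{\zeta_iG_i^2\}\le t\,\big(2\EXP\|\nabla G_i\|^2+\EXP G_i^2\big).
\]
Since $\|\nabla G\|\le|\lambda|KG$, (\ref{hs}) implies
\[
\sum_iG_i^2\le K^2G^2,\qquad\sum_i\|\nabla G_i\|^2\le(2\lambda^2K^4+2L^2K^6)\,G^2 .
\]
We sum over $i$, use $\EXP G^2=1$ and obtain
\[
\EXP\{\|(D_l-\bar D_l)v_l\|^2G^2\}\le\Lambda^Ct\,(1+\lambda^2).
\]
Together with (\ref{grad}) and $\eta^2\le\eta$ this yields (\ref{tilt}).

In the \textit{third step} we use the argument of Herbst. Let $\ell(\lambda)=\log\EXP e^{\lambda\Delta}$. By (\ref{lsi}) and (\ref{tilt}),
\[
\lambda^2\Big(\frac{\ell(\lambda)}{\lambda}\Big)'=\Ent(G^2)\le\frac{\lambda^2}2\,b\,(1+\lambda^2).
\]
As $\ell(\lambda)/\lambda\to\EXP\Delta=0$ for $\lambda\to0$, integration gives $\ell(\lambda)\le b\lambda^2(1+\lambda^2)/2$ for all $\lambda$. If $b\le1$, we take $\lambda=\pm b^{-1/4}$ and get $\|\Delta\|_{\psi_1}\le4b^{1/4}$ from (\ref{psi}). If $b>1$, then $\|\Delta\|_{\psi_1}\le4K\le4Kb^{1/4}$. This proves (\ref{rec}). \hfill$\Box$

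\begin{lemma}
\label{le2}
Assume (\ref{lsi}) and let $0<t\le1$. Every subset of $\{f\in\F_\Lambda:|\EXP f|\le2\}$ has a $t$-net with respect to $\|\cdot\|_{\psi_1}$ with at most $(\Lambda/t)^{CW}$ elements.
\end{lemma}

\noindent
\textbf{Proof.} Let $0<\eta\le1$. We have $\rho(\mu,\bar\mu)\le|\mu-\bar\mu|$. From $0\le\sigma'(u)\le1/(1+|u|)$ we get
\[
0\le\frac{\sigma'(\mu+u)}{1+|u|}\le\frac1{1+|\mu|},
\]
so $\{\mu:|\mu|\ge1/\eta\}$ has $\rho$-diameter at most $\eta$. Thus $\R$ splits into at most $5/\eta^2$ sets of $\rho$-diameter at most $\eta$. The ball of radius $\Lambda$ in $\M_r$ splits into at most $(5\Lambda/\eta)^{\dim\M_r}$ sets of diameter at most $\eta$. The range $[-2,2]$ of $\mu_{L+1}=\EXP f$ splits into at most $5/\eta$ such sets.

This divides the given networks into at most $(5\Lambda/\eta)^{2W}$ classes. By Lemma \ref{le1} each class has $\psi_1$-diameter at most $\Lambda^C\eta^\gamma$. Take $\eta=(t/\Lambda^C)^{1/\gamma}$ and choose one network from each nonempty class. \hfill$\Box$

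\medskip
The next lemma is a form of Dudley's chaining bound.

\begin{lemma}
\label{le3}
Let $q\in\{1,2\}$, $K\ge2$, $M>0$, $0<t_0\le1$ and $t_j=2^{-j}t_0$. Let $\G$ be a set of functions whose value at each point depends continuously on a parameter from a subset of a Euclidean space. For $j\ge0$ let $\G_j$ be a $t_j$-net of $\G$ with respect to $\|\cdot\|_{\psi_q}$ with at most $(K/t_j)^M$ elements. Then, with probability at least $1-e^{-n}$ and with an absolute constant $C$,
\[
\sup_{g\in\G}\min_{g_0\in\G_0}\Big(\frac1n\sum_{i=1}^n|g(X_i)-g_0(X_i)|^q\Big)^{1/q}
\le Ct_0\Big(1+\frac Mn\log\frac K{t_0}\Big)^{1/q}.
\]
\end{lemma}

\noindent
\textbf{Proof.} Set $y_j=(j+3)n+2M\log(K/t_{j+1})$. For $(g,g')\in\G_j\times\G_{j+1}$ with $\|g-g'\|_{\psi_q}\le2t_j$, Markov's inequality gives
\[
\PROB\Big\{\sum_{i=1}^n|g(X_i)-g'(X_i)|^q>(2t_j)^qy_j\Big\}\le2^ne^{-y_j}.
\]
The union of all these events has probability at most $\sum_j2^ne^{-(j+3)n}\le e^{-n}$.

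For $g\in\G$ let $g_j$ be a closest element of $\G_j$. Since $\sum_jt_j<\infty$, we have $g_j(X_i)\to g(X_i)$ almost surely, simultaneously for a countable dense set of parameters. Outside the above union, the triangle inequality bounds the empirical distance between $g$ and $g_0$ by $\sum_j2t_j(y_j/n)^{1/q}$, which has the asserted order. As $\G_0$ is finite, the bound extends to all parameters by continuity. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{th1}.} Set $\tau=\kappa/32$ and
\[
D_n(f)=\frac1n\sum_{i=1}^n\min\{1,|f(X_i)-m(X_i)|\}.
\]

In the \textit{first step} we show that with probability at least $1-e^{-n\kappa^2/32}$
\begin{equation}
\label{far}
D_n(f)\ge4\tau\quad\mbox{for all $f$ which satisfy (\ref{fit}).}
\end{equation}
By Hoeffding's inequality, $F_n(m)\ge s^2-\kappa/2$ holds with this probability. Because $|m(X_i)-Y_i|\le2$, we have
\[
|m(X_i)-Y_i|^2-|f(X_i)-Y_i|^2\le4\min\{1,|f(X_i)-m(X_i)|\}.
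\]
Therefore $\kappa/2\le F_n(m)-F_n(f)\le4D_n(f)$, which is (\ref{far}).

In the \textit{second step} we discretize the networks with a small $L_2$ error. For $0<\epsilon\le1$ let
\[
\G=\{f\in\F_\Lambda:\EXP|f-m|^2\le\epsilon\}.
\]
Its elements satisfy $|\EXP f|\le2$. By Lemma \ref{le2} we may apply Lemma \ref{le3} with $q=1$, $K=\Lambda$ and $M=C\alpha n$. The resulting bound is at most $C(1+\alpha)\sqrt{\Lambda t_0}$ with $C\ge1$, and we choose $t_0$ so that this equals $\tau$. We obtain a nonrandom set $\G_0\subseteq\G$ with
\begin{equation}
\label{H}
|\G_0|\le e^{Hn},\qquad H=C\alpha\log\frac{\Lambda(1+\alpha)}\kappa,
\end{equation}
such that with probability at least $1-e^{-n}$
\begin{equation}
\label{near}
\sup_{f\in\G}D_n(f)\le\tau+\max_{g\in\G_0}D_n(g).
\end{equation}
Note that $H$ does not depend on $\epsilon$.

In the \textit{third step} we take $\epsilon=\tau^2e^{-(H+2)/\tau}$. For $g\in\G_0$ we have $\PROB\{|g(X)-m(X)|>\tau\}\le\epsilon/\tau^2$. So the probability that $|g(X_i)-m(X_i)|>\tau$ holds for at least $\tau n$ indices $i$ is at most
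\[
2^n(\epsilon/\tau^2)^{\tau n}\le e^{-(H+1)n}.
\]
By (\ref{H}), with probability at least $1-e^{-n}$ all $g\in\G_0$ satisfy $D_n(g)\le2\tau$. Then (\ref{near}) gives $D_n\le3\tau$ on $\G$, and by (\ref{far}) no network with (\ref{fit}) belongs to $\G$. Since $\tau\ge e^{-1/\tau}$, we have $\epsilon\ge e^{-(H+4)/\tau}$, and the theorem follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

In this subsection all constants are absolute and $X$ is standard normal. Let $k$ be an integer with $2k\le d$ and $k\le n$. We write $\xi$ for the first $k$ and $z$ for the next $k$ coordinates of $x$, and $\xi_i$, $z_i$ for those of $X_i$. An event is called \textit{likely} if its probability is at least $1-e^{-ck}$ whenever $k$ exceeds a suitable constant. Set
\[
\chi(u,t)=\sigma(1+u+t)-\sigma(1-u+t)-\sigma(1+u)+\sigma(1-u),
\]
and for a $k\times k$ matrix $V$ with $\|V\|\le1$ define
\begin{equation}
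\label{gV}
g_V(x)=\frac1{\sqrt k}\sum_{j=1}^k\chi\big(\xi^{(j)},(Vz)^{(j)}\big).
\end{equation}
This is a network with one hidden layer of $4k$ neurons and $2k$ inputs. Both of its weight matrices have spectral norm $2$. Since $\chi$ is odd in $u$, we have $\EXP g_V=0$.

Furthermore $\chi(u,0)=0$. The function
\[
\varphi(u)=\partial_t\chi(u,0)=\sigma'(1+u)-\sigma'(1-u)
\]
is odd, $1$-Lipschitz, bounded by one and not identically zero. Put $u_i=\varphi(\xi_i)\in\R^k$. The linearization of $V\mapsto(g_V(X_i))_{i\le n}$ at zero is
\[
TV=\big(u_i^TVz_i/\sqrt k\big)_{i\le n}.
\]
On $\R^n$ we use the norm $\tn y=\max\{\|y\|_\infty/\sqrt k,\ \|y\|/k\}$.

\begin{lemma}
\label{le4}
There are constants $c,C_1>0$ such that for $n\le ck^2$ the following event is likely: for every $y\in\R^n$ there is a matrix $V$ with $TV=y$ and $\|V\|\le C_1\tn y$.
\end{lemma}

\noindent
\textbf{Proof.} We argue by duality and study the seminorm
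\[
N(\lambda)=\Big\|\sum_{i=1}^n\lambda_iu_iz_i^T\Big\|_*=\sqrt k\,\max_{\|V\|\le1}\lambda^TTV\qquad(\lambda\in\R^n).
\]
Let $\beta\in(0,1]$ be the standard deviation of an entry of $u_i$, and set $a=(\beta/16)^2$ and $p=\lfloor ak\rfloor$. It is likely that
\begin{equation}
\label{len}
\beta^2k/2\le\|u_i\|^2\le k\quad\mbox{and}\quad k/2\le\|z_i\|^2\le2k\qquad(i=1,\dots,n).
\end{equation}

In the \textit{first step} we show that it is likely that
\begin{equation}
\label{up}
N(\lambda)\le4k^{3/2}\|\lambda\|\quad\mbox{for all }\lambda .
\end{equation}
Fix a unit vector $\lambda$ and condition on the $u_i$. Because $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$, the mean of $N(\lambda)$ is at most $k^{3/2}$. Moreover $N(\lambda)$ is a $\sqrt k$-Lipschitz function of $(z_1,\dots,z_n)$. By (\ref{conc}) it exceeds $2k^{3/2}$ with probability at most $e^{-k^2/2}$. A union bound over a $1/2$-net of the unit sphere with at most $5^n$ elements gives (\ref{up}).

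In the \textit{second step} we show that it is likely that
\begin{equation}
\label{sparse}
N(\lambda)\ge\frac{\beta k}4\sum_i|\lambda_i|\quad\mbox{for all $\lambda$ with at most $p$ nonzero entries.}
\end{equation}
Consider a sequence of $M\le p$ distinct indices, which we rename $1,\dots,M$. Let $u_l'$ be the projection of $u_l$ onto the span of $u_1,\dots,u_{l-1}$, and define $z_l'$ in the same way. By Hoeffding's lemma, (\ref{sq}) applies to $u_l$ as well as to $z_l$. Successive conditioning shows that $Q=\sum_{l\le M}(\|u_l'\|^2+\|z_l'\|^2)$ satisfies
\[
\EXP e^{Q/4}\le2^{M^2/2}\le e^{aMk/2}.
\]
Hence $\PROB\{Q>4aMk\}\le e^{-aMk/2}$. There are at most $n^M$ sequences of length $M$, so it is likely that $Q\le4aMk$ holds for all sequences of all lengths $M\le p$.

Now let $\lambda$ have at most $p$ nonzero entries, and rename the indices so that $|\lambda_1|\ge|\lambda_2|\ge\dots$. Let $\hat u_l$ and $\hat z_l$ $(l\le p)$ be the Gram--Schmidt orthonormalizations of the $u_l$ and of the $z_l$; almost surely any $p$ of these vectors are linearly independent. Choose signs $e_l$ with $e_l\lambda_l=|\lambda_l|$ and set $V=\sum_{l\le p}e_l\hat u_l\hat z_l^T$. Then $\|V\|\le1$, and by (\ref{len})
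\begin{align*}
e_lu_l^TVz_l&\ge\|u_l-u_l'\|\,\|z_l-z_l'\|-\|u_l'\|\,\|z_l'\|\\
&\ge\|u_l\|\,\|z_l\|-\|u_l'\|\,\|z_l\|-\|u_l\|\,\|z_l'\|
\ \ge\ \frac{\beta k}2-\sqrt{2k}\,(\|u_l'\|+\|z_l'\|).
\end{align*}
For each $M\le p$ the Cauchy--Schwarz inequality and the bound on $Q$ give
\[
\sum_{l\le M}e_lu_l^TVz_l\ge Mk\Big(\frac\beta2-4\sqrt a\Big)=\frac{\beta Mk}4 .
\]
Summation by parts yields $\sum_l\lambda_lu_l^TVz_l\ge(\beta k/4)\sum_l|\lambda_l|$, and (\ref{sparse}) follows.

In the \textit{third step} we treat vectors without large entries. Let $C_0=64/(a\beta)$. For a set $S$ of $p$ indices let $P_S$ be the projection onto the orthogonal complement of $\{z_i:i\in S\}$. Call a unit vector $w$ flat for $S$ if it vanishes on $S$ and $\|w\|_\infty\le C_0/\sqrt k$. We show that for some $c'>0$ it is likely that
\begin{equation}
\label{flat}
\Big\|\sum_iw_iu_i(P_Sz_i)^T\Big\|_*\ge c'k^{3/2}\quad\mbox{for all $S$ and all $w$ flat for $S$.}
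\end{equation}
Fix $S$ and $w$, denote the matrix in (\ref{flat}) by $B$, and condition on $\{z_i:i\in S\}$. The rank of $P_S$ is at least $k/2$, so $\EXP\|B\|_F^2\ge\beta^2k^2/2$. When we expand $\EXP\,\mathrm{tr}\{(BB^T)^2\}$, only those terms remain in which the four indices coincide in pairs. Each of the three pairings with two different indices contributes at most $k^3$. The terms with four equal indices contribute at most $3k^4\sum_iw_i^4\le3C_0^2k^3$. By H\"older's inequality,
\[
\EXP\|B\|_*\ge\frac{(\EXP\|B\|_F^2)^{3/2}}{(\EXP\,\mathrm{tr}\{(BB^T)^2\})^{1/2}}\ge4c'k^{3/2}
\]
for a constant $c'>0$.

Given the $\xi_i$, the variable $\|B\|_*$ is $\sqrt k$-Lipschitz in $(z_i)_{i\notin S}$. If the $u_i$ are replaced by vectors $\bar u_i$, then by $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$ its conditional mean changes by at most $k(\sum_iw_i^2\|u_i-\bar u_i\|^2)^{1/2}$. So the conditional mean is $C_0\sqrt k$-Lipschitz in $(\xi_i)_i$. Two applications of (\ref{conc}) give
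\[
\PROB\{\|B\|_*<2c'k^{3/2}\}\le2e^{-c''k^2}
\]
for a constant $c''>0$. We take a union bound over the at most $n^k$ sets $S$ and over $c'/4$-nets of the flat vectors, which have at most $(1+8/c')^n$ elements. For $n\le ck^2$ with small $c$ and for large $k$, the total probability is at most $e^{-c''k^2/2}$. By (\ref{up}), passing from a net point to a flat vector costs at most $c'k^{3/2}$. This proves (\ref{flat}).

In the \textit{fourth step} we combine these bounds. Given $\lambda$, let $S$ index its $p$ largest entries in absolute value. Write $\lambda=\lambda'+\lambda''$ with $\lambda'$ supported on $S$ and $\lambda''$ off $S$, and set $I_1=\sum_i|\lambda_i'|$ and $I_2=\|\lambda''\|$. If $32\sqrt kI_2\le\beta I_1$, then (\ref{up}) and (\ref{sparse}) give
\[
N(\lambda)\ge N(\lambda')-N(\lambda'')\ge\beta kI_1/8 .
\]
Otherwise $\|\lambda''\|_\infty\le I_1/p\le C_0I_2/\sqrt k$, so $\lambda''/I_2$ is flat for $S$. Multiplication by $P_S$ from the right removes the terms with $i\in S$ and does not increase the nuclear norm. Hence $N(\lambda)\ge c'k^{3/2}I_2$ by (\ref{flat}).

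In both cases $kI_1+k^{3/2}I_2\le C_1N(\lambda)$ for a constant $C_1$. Consequently, for all $\lambda$ and $y$,
\[
\lambda^Ty\le\tn y\,(\sqrt kI_1+kI_2)\le C_1\tn y\max_{\|V\|\le1}\lambda^TTV .
\]
By the separation theorem, $y$ lies in the compact convex set $\{TV:\|V\|\le C_1\tn y\}$. \hfill$\Box$

\begin{lemma}
\label{le5}
There is a constant $c_*\in(0,1)$ such that for $\sqrt n\le c_*k$ the following event is likely: for every $y$ with $\tn y\le c_*$ there is a matrix $V$ with $\|V\|\le1$ and $g_V(X_i)=y_i$ for $i=1,\dots,n$.
\end{lemma}

\noindent
\textbf{Proof.} Let $\delta\in(0,1/2)$ be a small constant, and consider matrices with $\|V\|\le\delta$. The remainder $r(u,t)=\chi(u,t)-\varphi(u)t$ is odd in $u$ and $1$-Lipschitz in $t$, and $|r(u,t)|\le\min\{t^2,|t|\}$. Set
\[
R_V(x)=\frac1{\sqrt k}\sum_{j=1}^kr\big(\xi^{(j)},(Vz)^{(j)}\big)\cdot1_{\{\|z\|^2\le2k\}},
\qquad R(V)=(R_V(X_i))_{i\le n}.
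\]
On the event (\ref{len}) we have $(g_V(X_i))_i=TV+R(V)$. Moreover,
\begin{equation}
\label{Rsup}
|R_V(x)|\le2\delta^2\sqrt k\quad\mbox{for all }x .
\end{equation}

Given $z$, the terms of the sum are independent, symmetric and bounded. Hoeffding's inequality therefore gives
\begin{equation}
\label{Rinc}
\|R_V-R_{V'}\|_{\psi_2}\le C\|V-V'\|
\end{equation}
and $\PROB\{|R_V|>t\,|\,z\}\le2e^{-t^2/(2\omega(z)^2)}$, where
\[
\omega(z)=\Big(\frac1k\sum_{j=1}^k\min\big\{|(Vz)^{(j)}|^4,|(Vz)^{(j)}|^2\big\}\Big)^{1/2}.
\]
The function $\omega$ is $2\delta/\sqrt k$-Lipschitz and $\EXP\omega^2\le3\delta^4$. By (\ref{conc}), $\PROB\{\omega>3\delta^{3/2}\}\le e^{-\delta k/8}$. For $0<t\le2\delta^2\sqrt k$ it follows that
\[
\PROB\{|R_V|>t\}\le2e^{-t^2/(18\delta^3)}+e^{-\delta k/8}\le3e^{-t^2/(32\delta^3)}.
\]
For larger $t$ the probability vanishes by (\ref{Rsup}). Hence $\|R_V\|_{\psi_2}\le C\delta^{3/2}$.

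By (\ref{Rinc}) we can apply Lemma \ref{le3} to $\{R_V:\|V\|\le\delta\}$ with $q=2$, $M=k^2$, a constant $K$, $t_0=C\delta^{3/2}$ and $\G_0=\{0\}$. Together with (\ref{Rsup}) and $k\le n\le k^2$ this shows that it is likely that
\[
\sup_{\|V\|\le\delta}\tn{R(V)}\le C\delta^{3/2}\sqrt{\log(1/\delta)}.
\]
We fix $\delta$ so small that the right-hand side is at most $\delta/(2C_1)$.

Let $\tn y\le\delta/(2C_1)$. By Lemma \ref{le4}, the set-valued map
\[
V\mapsto\{V':\|V'\|\le\delta,\ TV'=y-R(V)\}
\]
on the ball $\{\|V\|\le\delta\}$ has nonempty values. Its values are convex and its graph is closed. By Kakutani's fixed point theorem some $V$ in the ball satisfies $TV+R(V)=y$. It remains to choose $c_*\le\delta/(2C_1)$ so small that Lemma \ref{le4} applies. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{th2}.} We take $c_2$ large, so that $\alpha$ and $n$ are large. In all three cases we will have $\sqrt n\le c_*k$, so likely events have the required probability.

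In the \textit{first step} we treat $L=1$. Let $k=\lfloor\sqrt{\alpha n/17}\rfloor$ and $\nu=c_*k/\sqrt n$. Then $k\le n$, $2k\le d$ and $\nu\ge c\sqrt\alpha\ge1$. For $y\in[-1,1]^n$ we have $\tn{\nu y}\le c_*$. By Lemma \ref{le5} some $g=g_V/\nu$ interpolates $y$. The architecture which connects all $4k$ neurons to the first $2k$ inputs has at most $17k^2\le\alpha n$ weights, and $g\in\F_2$. The function $g$ is centered and $4/\nu$-Lipschitz, so $\EXP g^2\le16/\nu^2\le C/\alpha$. Here and below, expectations and probabilities refer to a new point $X$, with the data held fixed.

In the \textit{second step} we treat $L=2$. The function
\[
\Phi(t)=2\sigma\big(\alpha(t-1/2)\big)-2\sigma\big(\alpha(-t-1/2)\big)
\]
is odd and increasing, and $\Phi(1)\ge1$. Take $g$ from the first step with $g(X_i)=\Phi^{-1}(y_i)\in[-1,1]$, and set $f=\Phi\circ g$. This network interpolates $y$. It has two hidden layers, at most $17k^2$ weights, and spectral norms at most $3\alpha\le\Lambda$. We have $|f|\le2$ everywhere and $|f|\le2e^{-\alpha/4}$ where $|g|\le1/4$. By (\ref{conc}), $\PROB\{|g|>1/4\}\le2e^{-c\alpha}$. Hence
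\[
\EXP f^2\le8e^{-c\alpha}+4e^{-\alpha/2}\le e^{-c_3\alpha}.
\]

In the \textit{third step} we treat $L=3$. Set
\[
k=\lceil\sqrt n/c_*\rceil,\qquad J=\lfloor\alpha n/(30k^2)\rfloor-1,\qquad S=\Lambda^{2/3}.
\]
Then $k\le n$, $c\alpha\le J\le\alpha/2$ and $2k+J\le\sqrt{\alpha n}\le d$. By Lemma \ref{le5} it is likely that the networks (\ref{gV}) interpolate every vector in $[-1,1]^n$. The function $\Psi(t)=10\tanh(\tanh(t/2)/4)$ is odd and increasing, and $\Psi(1)>1$. So we can choose networks $g_0,\dots,g_J$ of the form (\ref{gV}) with
\[
\Psi(g_0(X_i))=y_i\quad\mbox{and}\quad g_j(X_i)=\sigma\big(X_i^{(2k+j)}\big)\qquad(i\le n,\ 1\le j\le J).
\]
The functions $w_j(x)=\sigma(x^{(2k+j)})-g_j(x)$ vanish at all data points. Define
\begin{align*}
P&=\sum_{j=1}^J\big(\sigma(Sw_j-2)+\sigma(-Sw_j-2)-2\sigma(-2)\big),\qquad q=\sigma(g_0)-\tfrac12,\\
f&=10\,\sigma(q-SP)-10\,\sigma(-q-SP).
\end{align*}
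Since $P(X_i)=0$, we have $f(X_i)=\Psi(g_0(X_i))=y_i$.

The first hidden layer of $f$ consists of the neurons of $g_0,\dots,g_J$ and of the $J$ neurons $\sigma(x^{(2k+j)})$. The second has $2J+1$ neurons, each connected to at most $4k+1$ neurons of the first, and its weight matrix is block diagonal. The third has two neurons. In total there are at most $30(J+1)k^2\le\alpha n$ weights. The four weight matrices have spectral norms at most
\[
2\sqrt{J+1},\qquad4S,\qquad2S\sqrt{J+1},\qquad15 .
\]
All of these are at most $\Lambda$, because $J+1\le\alpha\le\sqrt\Lambda$ and $\Lambda$ is large.

The function $t\mapsto\sigma(t-2)+\sigma(-t-2)$ is even, and it is increasing for $t\ge0$. So all terms of $P$ are nonnegative. If $|w_j(x)|\ge2/S$ for some $j$, then $P(x)\ge1/2-2\sigma(-2)\ge1/4$, and thus $|f(x)|\le10e^{1/2-S/4}$.

Given the first $2k$ coordinates of $X$, the variables $w_1(X),\dots,w_J(X)$ are independent. Their densities are bounded by
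\[
\sup_t\frac{e^{-t^2/2}}{\sqrt{2\pi}\,\sigma'(t)}=\sup_t\frac{4\cosh^2(t/2)\,e^{-t^2/2}}{\sqrt{2\pi}}\le2 .
\]
Hence $|w_j(X)|<2/S$ holds for all $j$ with probability at most $(8/S)^J$. As $|f|\le10$,
\[
\EXP f^2\le100\,(8/S)^J+300\,e^{-S/2}.
\]
Finally, $8/S\le\Lambda^{-1/3}$ and $S\ge\alpha\Lambda^{1/6}\ge(\alpha\log\Lambda)/6$. So the right-hand side is at most $400\Lambda^{-c\alpha}\le\Lambda^{-c_3\alpha}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Again $X$ is standard normal. We first show that a shallow network with a small $L_2$ norm has a small gradient.

\begin{lemma}
\label{le6}
Let $B\ge1$ and $u(x)=b_0+a^T\sigma(Ax+b)$ with $\|a\|\le B$ and $\|A\|\le B$. If $\EXP u^2\le4\epsilon$ and $0<\epsilon\le1/e$, then
\[
\EXP\|\nabla u\|^2\le CB^4\epsilon\log^2(1/\epsilon)
\]
with an absolute constant $C$.
\end{lemma}

\noindent
\textbf{Proof.} The function $\sigma$ is holomorphic and bounded by one on the strip $|\mathrm{Im}\,z|\le\pi/2$. By Cauchy's estimate, $|\sigma^{(r)}|\le r!\le r^{r-1}$ on $\R$. The tensor $\nabla^ru(x)$ of derivatives of order $r$ is the image under $(A^T)^{\otimes r}$ of the diagonal tensor with entries $a_j\sigma^{(r)}((Ax+b)_j)$. So its Euclidean norm is at most $B^{r+1}r^{r-1}$.

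Let $u=\sum_{l\ge0}u_l$ be the Hermite expansion of $u$, where $u_l$ is the component of degree $l$. Then
\[
\EXP\|\nabla^ru\|^2=\sum_ll(l-1)\cdots(l-r+1)\,\EXP u_l^2 .
\]
For $l>Q\ge2r$ the product is at least $l\,(Q/2)^{r-1}$. Therefore
\[
\EXP\|\nabla u\|^2=\sum_ll\,\EXP u_l^2\le4\epsilon Q+B^4\Big(\frac{2r^2B^2}Q\Big)^{r-1}.
\]
Choose $r=1+\lceil\log(1/\epsilon)\rceil$ and $Q=2er^2B^2$. \hfill$\Box$

\medskip
The following uniform law of large numbers is of the kind studied by Niles-Weed and Rigollet (2022).

\begin{lemma}
\label{le7}
Fix an integer $l\ge1$ and let $l\le d=o(n)$. Then
\[
\sup_{U,\Phi}\Big|\frac1n\sum_{i=1}^n\Phi(UX_i)-\EXP\Phi(UX)\Big|\to0\quad\mbox{in probability,}
\]
where $U$ runs through the $l\times d$ matrices with orthonormal rows and $\Phi$ through the $1$-Lipschitz functions on $\R^l$.
\end{lemma}

\noindent
\textbf{Proof.} Let $\Delta(U)$ be the supremum over $\Phi$. It is the Wasserstein distance of order one between the standard normal distribution on $\R^l$ and the empirical distribution of $n$ draws from it. So $\EXP\Delta(U)$ depends neither on $U$ nor on $d$, and it tends to zero. Moreover, $\Delta(U)$ is $n^{-1/2}$-Lipschitz in the data.

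For fixed $t>0$ the matrices $U$ have a $t$-net in the Frobenius norm with $e^{O(d)}=e^{o(n)}$ elements. By (\ref{conc}), with probability tending to one $\Delta\le t$ on this net. Also with probability tending to one, the matrix with columns $X_i$ has spectral norm at most $2\sqrt n$. In that case
\[
|\Delta(U)-\Delta(U')|\le\frac1n\sum_{i=1}^n\|(U-U')X_i\|\le2\|U-U'\|_F ,
\]
and hence $\sup_U\Delta(U)\le3t$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{th3}.} Constants may now depend on $\Lambda$ and $\kappa$. Set $\epsilon=c_4/(\alpha\log^3\alpha)$, and take $\tau$, $D_n$, $\G$, $\G_0$ and $H$ from the first two steps of the proof of Theorem \ref{th1}. We may assume that $\G$ is not empty and that $1\le H\le C\alpha\log\alpha$. By (\ref{far}) and (\ref{near}) it suffices to show that, with probability tending to one,
\begin{equation}
\label{goal}
\max_{g\in\G_0}D_n(g)\le2\tau .
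\end{equation}
Fix $g_*\in\G_0$. For $g\in\G_0$, the difference $u=g-g_*$ satisfies the assumptions of Lemma \ref{le6} with $B=2\Lambda$, provided $c_4$ is small. Hence
\[
\EXP\|\nabla u\|^2\le\beta^2:=C\epsilon\log^2(1/\epsilon).
\]
Set $\lambda=\sqrt H/\beta$ and $t=1/(4\lambda B^2)$. These numbers do not depend on $n$.

At most $B^2/t^2$ neurons of $u$ have an outer weight with $|a_j|>t$. Let $P$ be the orthogonal projection onto the span of the corresponding rows of $A$, and write
\[
u=\bar u+\tilde u,\qquad\bar u(x)=\EXP\,u\big(Px+(I-P)X\big).
\]

In the \textit{first step} we bound $\tilde u$ on the data. Let $\Gamma(x)=\|(I-P)\nabla u(x)\|$. Only neurons with $|a_j|\le t$ contribute to $(I-P)\nabla u$, so $\Gamma$ is $tB^2$-Lipschitz. Furthermore $\EXP\Gamma\le\beta$. The inequality of Maurey and Pisier (Pisier (1986)) states that
\[
\EXP e^{\Phi-\EXP\Phi}\le\EXP e^{\pi^2\|\nabla\Phi\|^2/8}
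\]
for every smooth Lipschitz function $\Phi$ of a standard normal vector. We apply it conditionally on $PX$ and obtain
\[
\EXP e^{\pm\lambda\tilde u}\le\EXP e^{2\lambda^2\Gamma^2}\le e^{4\lambda^2\beta^2}\,\EXP e^{4\lambda^2(\Gamma-\EXP\Gamma)^2}\le\sqrt2\,e^{4H}.
\]
The last inequality follows from (\ref{conc}) and (\ref{sq}), because $4\lambda\Gamma$ is $1$-Lipschitz. By Markov's inequality,
\[
\PROB\Big\{\frac1n\sum_{i=1}^n|\tilde u(X_i)|>\frac{8H}\lambda\Big\}\le\big(3e^{-4H}\big)^n\le e^{-2Hn}.
\]
In view of (\ref{H}), with probability at least $1-e^{-n}$ this average is at most $8H/\lambda=8\beta\sqrt H$ for all $g\in\G_0$.

In the \textit{second step} we bound the remaining terms. The function $|\bar u|$ is a $B^2$-Lipschitz function of at most $B^2/t^2$ orthonormal linear forms, and $\EXP|\bar u|\le2\sqrt\epsilon$. By Lemma \ref{le7}, uniformly over $g\in\G_0$,
\[
\frac1n\sum_{i=1}^n|\bar u(X_i)|\le2\sqrt\epsilon+o_\PROB(1).
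\]
Chebyshev's inequality gives $D_n(g_*)\le\sqrt\epsilon+o_\PROB(1)$. Altogether,
\[
\max_{g\in\G_0}D_n(g)\le8\beta\sqrt H+3\sqrt\epsilon+o_\PROB(1).
\]
For small $c_4$ we have $\epsilon\le2c_4$ and $\beta^2H\le Cc_4\log^2(1/c_4)$, uniformly in $\alpha\ge2$. So (\ref{goal}) holds if $c_4$ is sufficiently small. \hfill$\Box$

\end{document}
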